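# A Short Proof of the Polyhedral Description of Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Chen and Zang proved that three properties of a digraph $G$ coincide: the nonnegativity, stability and domination inequalities define an integral polytope for every induced subgraph of $G$; they form a totally dual integral system for every induced subgraph of $G$; and $G$ has no odd cycle, gear or ring as a subgraph. We give a short proof of the whole theorem. After removing sinks, we start from a totally unimodular system and insert the domination inequalities one at a time. A single exchange argument supplies an integral dual multiplier for each of them. The ear decomposition of the original proof and five of its six reductions are not needed.

**MSC subject classification.** Primary: 90C10, 90C27, 90C57.

**Key words.** Digraph, kernel, polytope, total dual integrality.

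## 1 Introduction

All digraphs are finite and have neither loops nor parallel arcs; two opposite arcs are allowed. Paths and cycles are directed unless we say otherwise, while the words *connected*, *component* and *bipartite* refer to the underlying multigraph. For a vertex $v$ of a digraph $G=(V,A)$, let $N^+[v]$ consist of $v$ and its out-neighbors. A *kernel* of $G$ is a stable set that meets $N^+[v]$ for every $v\in V$. Kernels come from the game theory of von Neumann and Morgenstern [11]. The basic existence result concerns *even* digraphs, those without odd cycles.

**Theorem 1.1.** (Richardson [8]) *An even digraph has a kernel. If it is strongly connected, then it is bipartite.*

Write $x(U)=\sum_{u\in U}x(u)$. The incidence vectors of the kernels of $G$ are the integral solutions of the system $\pi(G)$ of *nonnegativity*, *stability* and *domination* inequalities:

$$0\le x(v)\le 1\qquad \forall\, v\in V,\tag{1.1}$$

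$$p_e(\boldsymbol x):=1-x(u)-x(v)\ge 0\qquad \forall\, e=(u,v)\in A,\tag{1.2}$$

$$q_v(\boldsymbol x):=x(N^+[v])-1\ge 0\qquad \forall\, v\in V.\tag{1.3}$$

Let $FK(G)$ be the polytope defined by $\pi(G)$. A linear system is *totally dual integral* (TDI) if, whenever an integral linear objective has a finite minimum over it, the dual program has an integral optimal solution. We use two standard facts, both of which can be found in [10].

**Theorem 1.2.** (Edmonds and Giles [5]) *A rational TDI system with integral right-hand side defines an integral polyhedron.*

**Theorem 1.3.** (Hoffman and Kruskal [6]) *If a linear program has integral data, a totally unimodular constraint matrix and a finite optimum, then it and its dual have integral optimal solutions.*

Stable matchings are kernels of oriented line graphs. For bipartite preference systems, Rothblum [9] described their convex hull, and Király and Pap [7] showed that his system is TDI. Xiao [12] recently characterized hereditary integrality and total dual integrality for clique-acyclic orientations of line multigraphs. These results use clique inequalities in place of (1.2).

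The system $\pi(G)$ was studied for arbitrary digraphs by Chen, Chen and Zang [2]. In their terminology, $G$ is *kernel ideal* if $FK(H)$ is integral for all induced subgraphs $H$, and *kernel Mengerian* if $\pi(H)$ is TDI for all induced subgraphs $H$. We recall their obstructions. The segment of a cycle $C$ from $a$ to $b$ is denoted by $C[a,b]$.

A *circuit* is an orientation of an undirected cycle that is not a directed cycle; exceptionally, two parallel arcs count as a circuit. Take a circuit with sinks $t_1,\dots,t_k$, and cycles $O_1,\dots,O_k$ disjoint from it and from each other. Attach each $O_i$ in one of three ways:

- (a) merge $t_i$ with a vertex of $O_i$;
- (b) join $t_i$ to $O_i$ by a path whose internal vertices are new;
- (c) delete $t_i$ and let its two entering arcs end at two distinct vertices of $O_i$.

The outcome is a *gear*, provided it is even and free of parallel arcs.

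Next take a cycle $C$ through $s_1,t_1,s_2,t_2$ in this order, where $s_i\ne t_i$, the equalities $t_i=s_{3-i}$ are allowed, and $C[s_1,s_2]$ has odd length. For $i=1,2$, add a path $P_i$ from $s_i$ to $t_i$ whose internal vertices are new. The outcome is a *ring*, again provided it is even and free of parallel arcs.

**Theorem 1.4.** (Chen, Chen and Zang [2, Theorem 1.5]) *The following properties of a digraph $G$ are equivalent:*

*(i) no subgraph of $G$ is an odd cycle, a gear or a ring;*

*(ii) $G$ is kernel ideal;*

*(iii) $G$ is kernel Mengerian.*

The only earlier proof we know is the one in [2]. It obtains (ii) ⇒ (i) by a case analysis of the chords of a smallest obstruction. For (i) ⇒ (iii) it uses a ten-part structure theorem on ear decompositions, six reductions, and a determination of the irreducible digraphs.

Our proof rests on two notions. Call a digraph *sinkless* if each of its vertices has an out-neighbor.

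- A *fork* in $G$ is a pair $(s,H)$, where $H$ is a connected sinkless subgraph of $G\backslash s$ containing two out-neighbors of $s$.
- A cycle $u_1v_1u_2v_2\dots u_mv_mu_1$ is *rigid* if every $u_i$ has out-degree one in $G$.

An even digraph contains a gear exactly when it has a fork, and a fork violates (ii) whatever chords are present. If $G$ is sinkless and satisfies (i), then $G$ is bipartite and every vertex can reach a rigid cycle. Along these cycles $\pi(G)$ forces equality in (1.2), so we may begin with these equalities together with (1.1) and (1.2). This system is totally unimodular. We then insert the missing domination inequalities, starting with the vertices farthest from the rigid cycles. The absence of forks makes each insertion preserve total dual integrality (Lemma 4.2).

No result of [2] is assumed, but several of its ideas remain. The test vectors in Section 2 are variants of those in [2, Section 3], Lemma 3.2 takes the place of [2, Theorem 4.4], and Lemma 4.1 is Reduction 1 of [2]. That paper also moves multiples of constraints into the objective, and finishes its last case by total unimodularity. Exchanging two stable sets on parts of their symmetric difference is a classical device; see Chvátal [3]. Xiao [12] also restores a single domination inequality, in a setting where all slacks at kernels are 0 or 1. Finally, the exclusion of forks plays a role like that of Berge-acyclicity in multilinear optimization [1, 4].

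## 2 Obstructions

This section proves (ii) ⇒ (i). When $FK(G)$ is integral, each of its points $\boldsymbol x$ is a convex combination, with positive coefficients, of incidence vectors of kernels. We say that these kernels *occur* in $\boldsymbol x$. An inequality of $\pi(G)$ that is tight at $\boldsymbol x$ is tight at each of them.

**Lemma 2.1.** *Every sinkless subgraph of a kernel ideal digraph is bipartite. In particular, a kernel ideal digraph is even.*

**Proof.** We may assume that the subgraph $H$ is induced. The all-$\frac12$ vector lies in $FK(H)$ and makes every stability inequality tight. A kernel occurring in it contains exactly one end of each arc of $H$. ∎

**Lemma 2.2.** *A kernel ideal digraph has no fork, and hence contains no gear.*

**Proof.** Suppose that $(s,H)$ is a fork in a kernel ideal digraph $G$. We may assume that $V=V(H)\cup\{s\}$. Then $G$ is sinkless, so it has a bipartition $(X,Y)$, say with $s\in Y$. Put $x(s)=0$ and $x(v)=\frac12$ for $v\neq s$. Since $H$ is sinkless and contains two out-neighbors of $s$, we have $\boldsymbol x\in FK(G)$.

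Fix $a\in X$. Some kernel $S$ occurring in $\boldsymbol x$ omits $a$. It also omits $s$, and it contains exactly one end of each arc of $H$. As $H$ is connected, $S=Y\backslash s$. Thus $S$ misses $N^+[s]$, a contradiction.

If $H$ is a gear and $s$ is a source of its circuit, then $H\backslash s$ is connected and sinkless. So $(s,H\backslash s)$ is a fork. ∎

The next observation is used here and in Section 3:

$$\text{if $G$ has no fork and a cycle $O$ avoids $s$, then at most one out-neighbor of $s$ can reach $O$ in $G\backslash s$.}\tag{2.1}$$

It holds because the vertices that can reach $O$ in $G\backslash s$ induce a connected sinkless subgraph.

**Lemma 2.3.** *A kernel ideal digraph contains no ring.*

**Proof.** Suppose that a kernel ideal digraph $G$ contains a ring $C\cup P_1\cup P_2$. We may assume that the ring is spanning. By Lemmas 2.1 and 2.2, $G$ is bipartite and has no fork. The vertices $s_1$ and $s_2$ have different colors.

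Throughout, $\{i,j\}=\{1,2\}$. Put $R_i=C[s_i,s_j]\cup P_i$ and $V_i=V(R_i)\backslash s_i$. Every vertex of $R_i$ lies on a path from $s_i$ to $s_j$ in $R_i$, and $V_1,V_2$ partition $V$.

(1) Every cycle of $G$ contains both $s_1$ and $s_2$.

The two out-neighbors of $s_i$ in $R_i$ can both reach $s_j$, and from there every vertex of $R_j\backslash s_i$, without using $s_i$. By (2.1), a cycle that meets $R_j$ contains $s_i$. It then meets $R_i$, so it also contains $s_j$. This proves (1).

(2) Every stability inequality is tight on all of $FK(G)$.

The symmetric difference of two distinct kernels induces a nonempty sinkless subgraph, so it contains $s_1$ by (1). Hence $G$ has at most two kernels. Both color classes are kernels, so there are no others. As $FK(G)$ is integral, (2) follows.

(3) If $(u,v)\in A$ and $u\in V(R_i)\backslash s_j$, then $v\in V_i$.

Otherwise $v\in V_j$. Go from $s_i$ to $u$ in $R_i$, take the arc $(u,v)$, and return to $s_i$ in $R_j$. This closed walk avoids $s_j$, contrary to (1).

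For $v\in V_i$, put $x(v)=\frac23$ if $v$ has the color of $s_i$, and $x(v)=\frac13$ otherwise. By (3), an arc whose tail is neither $s_1$ nor $s_2$ lies within $V_1$ or within $V_2$, so the values at its ends sum to 1. The vertex $s_i$ belongs to $V_j$ and has value $\frac13$. It has at least two out-neighbors, and by (3) they all have value $\frac13$. Hence $\boldsymbol x\in FK(G)$, but the arcs leaving $s_1$ violate (2). ∎

## 3 Structures

Following [2], we call a digraph *permissible* if it satisfies (i). A *branch vertex* is a vertex of out-degree at least two. We need three facts about permissible digraphs.

**Lemma 3.1.** *A permissible digraph has no fork.*

**Proof.** Suppose that a permissible digraph has a fork $(s,H)$, and let $a,b$ be two out-neighbors of $s$ in $H$. With $s,a,b$ fixed, choose $H$ minimal. Let $P$ be an undirected path from $a$ to $b$ in $H$.

(1) Each branch vertex $v$ of $H$ is a source of $H$ with exactly two arcs, and both are cut edges of $H$ lying on $P$.

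If an arc $e$ of $H$ leaves $v$, then $H\backslash e$ is sinkless. By minimality, $a$ and $b$ lie in different components of $H\backslash e$, so $e$ is a cut edge on $P$. Therefore exactly two arcs leave $v$. Deleting them creates three components, containing $a$, $v$ and $b$ respectively. If we remove from $H$ all vertices of the middle component except $v$, what remains is connected and sinkless and contains $a$ and $b$. So the middle component is $\{v\}$, proving (1).

Let $s_2,\dots,s_k$ be the branch vertices of $H$ in their order along $P$, with $k=1$ if there are none. Put $s_1=s_{k+1}=s$. By (1), deleting $s_2,\dots,s_k$ from $H$ leaves $k$ components $F_1,\dots,F_k$, numbered along $P$. In $H\cup\{(s,a),(s,b)\}$, each $F_i$ receives one arc from $s_i$ and another from $s_{i+1}$. Every vertex of $F_i$ has out-degree one in $F_i$. Hence $F_i$ has a unique cycle $O_i$, which all its vertices can reach.

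Prolong the two arcs entering $F_i$ until they first meet $O_i$. If the two resulting paths share no vertex of $F_i$, they end at distinct vertices of $O_i$, as in (c). Otherwise they coincide from their first common vertex $t_i$ in $F_i$ onward, as in (a) if $t_i$ is on $O_i$, and as in (b) if it is not. So these $2k$ paths and $O_1,\dots,O_k$ form a gear, whose circuit has sources $s_1,\dots,s_k$. This is a contradiction. ∎

**Lemma 3.2.** *A sinkless permissible digraph $G$ is bipartite.*

**Proof.** We use induction on $|V|$. Let $D$ be a strongly connected component that no arc enters. It is bipartite by Theorem 1.1. The digraph $G\backslash V(D)$ is sinkless, and so is bipartite by induction. The colorings can be combined if each component $H$ of $G\backslash V(D)$ receives at most one arc from $D$.

Suppose that $H$ receives two arcs $(s,a)$ and $(s',b)$. If $s=s'$, then $(s,H)$ is a fork. Otherwise take a path $Q$ from $s$ to $s'$ in $D$; then $s$ and $H\cup(Q\backslash s)\cup\{(s',b)\}$ form a fork. Both cases contradict Lemma 3.1. ∎

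**Lemma 3.3.** *In a sinkless permissible digraph $G$, every vertex can reach a rigid cycle.*

**Proof.** Every vertex can reach a strongly connected component that no arc leaves, and passing to this component does not change the out-degrees of its vertices. So it suffices to find a rigid cycle when $G$ is strongly connected. Since $G$ is bipartite, any cycle whose branch vertices all have the same color is rigid.

*Case 1. Some cycle $O$ misses a branch vertex.*

Choose a branch vertex $s$ whose distance to $O$ is largest; it is not on $O$. By Lemma 3.1 and (2.1), some out-neighbor $v$ of $s$ cannot reach $O$ in $G\backslash s$. So a shortest path from $v$ to $O$ passes through $s$. The vertices preceding $s$ on this path are farther from $O$ than $s$ is, and hence are not branch vertices. Together with $s$ they form a cycle with only one branch vertex, and this cycle is rigid.

*Case 2. Every cycle contains all branch vertices.*

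Let $C$ be a cycle, and suppose that it has branch vertices $s_1,s_2$ of different colors. Let $P_i$ start with an arc not on $C$ that leaves $s_i$, and continue along a shortest path to $C$, ending at $t_i$. We have $t_i\ne s_i$, since otherwise $P_i$ would be a cycle missing $s_{3-i}$. The cycle $P_i\cup C[t_i,s_i]$ contains $s_{3-i}$, so $t_i$ lies on $C[s_i,s_{3-i}]\backslash s_i$. In particular, $t_1\ne t_2$.

Vertices outside $C$ have out-degree one, so a common internal vertex of $P_1$ and $P_2$ would force $t_1=t_2$. Therefore $C\cup P_1\cup P_2$ is a ring. This contradiction shows that $C$ is rigid. ∎

## 4 Reductions

We express dual solutions as identities between affine functions. An *integral function* is a function $g(\boldsymbol x)=\boldsymbol w^T\boldsymbol x+c$ with $\boldsymbol w\in\mathbb Z^V$ and $c\in\mathbb Z$. Its value at the incidence vector of $S\subseteq V$ is written $g(S)$. Let $M(G)$ be the set of nonnegative integer combinations of

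$$1,\qquad x(v),\qquad 1-x(v),\qquad p_e,\qquad q_v\qquad (v\in V,\ e\in A).$$

A family of subsets of $V$ is *certified* in $G$ if every integral function that is nonnegative on the family belongs to $M(G)$. Our aim is to show that the kernels of a permissible digraph form a certified family. The first reduction removes a sink.

**Lemma 4.1.** *Let $a$ be a sink of $G$, and obtain $G'$ by deleting $a$ and its in-neighbors. If the family of kernels of $G'$ is certified in $G'$, then the family of kernels of $G$ is certified in $G$.*

**Proof.** Let $b$ range over the in-neighbors of $a$. We have $x(a)-1=q_a$ and $-x(b)=p_{(b,a)}+q_a$. So $M(G)$ contains the group $L$ of all integer combinations of $x(a)-1$ and the functions $x(b)$. For a vertex $v$ of $G'$, the functions $q_v$ of $G$ and of $G'$ differ by a member of $L$. Hence $M(G')\subseteq M(G)$.

Let $g$ be an integral function that is nonnegative on the kernels of $G$. Obtain $g'$ by substituting $x(a)=1$ and $x(b)=0$ for all $b$. If $S$ is a kernel of $G'$, then $S\cup\{a\}$ is a kernel of $G$, so $g'(S)\ge0$. Thus $g'\in M(G')$. Since $g-g'\in L$, we get $g\in M(G)$. ∎

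The second reduction is the main step. For $B\subseteq A$ and $W\subseteq V$, let $\mathcal K(B,W)$ be the family of stable sets that contain an end of every arc in $B$ and meet $N^+[v]$ for every $v\notin W$. Thus $W$ is the set of vertices excused from being dominated.

**Lemma 4.2.** *Suppose that $G$ has no fork, $B\subseteq A$, $W\subseteq V$ induces a sinkless subgraph, and $s\in V\backslash W$. If $\mathcal K'=\mathcal K(B,W\cup\{s\})$ is certified in $G$, then so is $\mathcal K=\mathcal K(B,W)$.*

**Proof.** The family $\mathcal K$ consists of the members of $\mathcal K'$ that meet $N^+[s]$. Let $g$ be an integral function that is nonnegative on $\mathcal K$. If $g$ is nonnegative on $\mathcal K'$, we are done. Otherwise let $S$ minimize $g$ over $\mathcal K'$, and put $\delta=-g(S)$. Then $\delta$ is a positive integer, and $S$ misses $N^+[s]$.

It suffices to show that $g-\delta q_s$ is nonnegative on $\mathcal K'$, for then $g=(g-\delta q_s)+\delta q_s\in M(G)$. So take $T\in\mathcal K'$ and put $r=|T\cap N^+[s]|$. The required inequality $g(T)\ge\delta(r-1)$ reads

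$$g(T)-g(S)\ge r\delta.\tag{4.1}$$

If $s\in T$, then $r=1$ by stability, and (4.1) holds because $T\in\mathcal K$. So assume that $s\notin T$. Let $\Delta$ be the symmetric difference of $S$ and $T$, and set

$$U=W\cup\{v\in V\backslash s:\ v\text{ has an out-neighbor in }\Delta\}.$$

Neither $\Delta$ nor $U$ contains $s$.

(1) $\Delta\subseteq U$, and $U$ induces a sinkless subgraph.

Let $v\in\Delta\backslash W$. Both $S$ and $T$ meet $N^+[v]$. The one that omits $v$ contains an out-neighbor of $v$, and the other omits this out-neighbor by stability. So $v\in U$, and hence $\Delta\subseteq U$. Every vertex of $W$ has an out-neighbor in $W$, and every other vertex of $U$ has one in $\Delta$. This proves (1).

Let $U_1,\dots,U_n$ be the vertex sets of the components of the subgraph induced by $U$. Define

$$S_i=(S\backslash U_i)\cup(T\cap U_i).$$

(2) $S_i\in\mathcal K'$ for every $i$.

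Each condition defining $\mathcal K'$ depends only on the intersection with a set $X$, which is either the pair of ends of an arc or a set $N^+[v]$ with $v\ne s$. We claim that $X\cap\Delta$ meets at most one of $U_1,\dots,U_n$. This is clear for an arc. If $X=N^+[v]$ and $|X\cap\Delta|\ge2$, then $v$ has an out-neighbor in $\Delta$. So $v\in U$, and $X\cap\Delta$ lies in the component of $v$. By the claim and (1), $S_i\cap X$ equals $S\cap X$ or $T\cap X$. Both $S$ and $T$ satisfy the condition, so (2) follows.

By (2) and the choice of $S$, we have $g(S_i)-g(S)\ge0$ for every $i$. The $r$ out-neighbors of $s$ in $T$ belong to $\Delta$. By (1), they lie in $r$ different sets $U_i$, because two in the same set would give a fork. For each of these $r$ indices $S_i$ meets $N^+[s]$, so $S_i\in\mathcal K$ and $g(S_i)-g(S)\ge\delta$. Since $g$ is affine and $\Delta$ is the disjoint union of the sets $\Delta\cap U_i$,

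$$g(T)-g(S)=\sum_{i=1}^n\bigl(g(S_i)-g(S)\bigr)\ge r\delta.$$

This is (4.1). ∎

## 5 Integralities

Rigid cycles provide a certified family from which the reductions can start.

**Lemma 5.1.** *Let $G$ be bipartite, and let $B$ be the set of arcs on its rigid cycles. Then $\mathcal K(B,V)$ is certified in $G$.*

**Proof.** Consider a rigid cycle $u_1v_1\dots u_mv_mu_1$, with arcs $e_i=(u_i,v_i)$ and $f_i=(v_i,u_{i+1})$, where $u_{m+1}=u_1$. As $u_i$ has out-degree one, $-p_{e_i}=q_{u_i}$. Moreover $\sum_i p_{e_i}=\sum_i p_{f_i}$, and so

$$-p_{f_j}=\sum_i q_{u_i}+\sum_{i\ne j}p_{f_i}.$$

Thus $-p_e\in M(G)$ for all $e\in B$. Consequently every left-hand side of the system

$$x(v)\ge0,\quad 1-x(v)\ge0\quad(v\in V),\qquad p_e\ge0\quad(e\in A),\qquad -p_e\ge0\quad(e\in B)\tag{5.1}$$

belongs to $M(G)$. The all-$\frac12$ vector satisfies (5.1), and the integral solutions are the incidence vectors of the members of $\mathcal K(B,V)$. Up to sign, each row of the constraint matrix is a unit vector or the incidence vector of an edge of a bipartite graph. So the matrix is totally unimodular.

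Let $g$ be an integral function that is nonnegative on $\mathcal K(B,V)$, and let $\mu$ be its minimum over (5.1). We apply Theorem 1.3. An integral primal optimum shows that $\mu$ is a nonnegative integer. An integral dual optimum expresses $g-\mu$ as a nonnegative integer combination of the left-hand sides of (5.1). Hence $g\in M(G)$. ∎

**Proof of Theorem 1.4.** Theorem 1.2 gives (iii) ⇒ (ii), and Lemmas 2.1–2.3 give (ii) ⇒ (i). For (i) ⇒ (iii), we first prove the following statement.

(1) The family of kernels of a permissible digraph $G$ is certified in $G$.

We use induction on $|V|$; the empty digraph is trivial. If $G$ has a sink, Lemma 4.1 applies. So let $G$ be sinkless, and let $Z$ and $B$ be the sets of vertices and arcs on its rigid cycles. By Lemma 3.3, every vertex can reach $Z$. List the vertices outside $Z$ as $v_1,\dots,v_m$ in order of nondecreasing distance to $Z$, and put

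$$W_j=Z\cup\{v_1,\dots,v_j\}\qquad(0\le j\le m).$$

Each $W_j$ induces a sinkless subgraph. By Lemmas 3.2 and 5.1, $\mathcal K(B,W_m)=\mathcal K(B,V)$ is certified. By Lemmas 3.1 and 4.2, so are $\mathcal K(B,W_{m-1}),\dots,\mathcal K(B,W_0)$, in turn. Every vertex of $Z$ is the tail of an arc in $B$, so all members of $\mathcal K(B,W_0)=\mathcal K(B,Z)$ are kernels. A family that includes a certified family is certified, and (1) follows.

Now let $G$ be permissible and let $\boldsymbol w\in\mathbb Z^V$. By Theorem 1.1, $G$ has a kernel; let $\omega$ be the least weight of one. By (1), we can write $\boldsymbol w^T\boldsymbol x-\omega$ as a constant $c\ge0$ plus a nonnegative integer combination of the slacks of (1.1)–(1.3). Comparing coefficients shows that the multipliers form an integral feasible solution, of value $\omega+c$, to the dual of $\min\{\boldsymbol w^T\boldsymbol x:\boldsymbol x\in FK(G)\}$. This minimum is at most $\omega$, so the solution is optimal by weak duality.

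Thus $\pi(G)$ is TDI. Every induced subgraph of $G$ is permissible too, so $G$ is kernel Mengerian. ∎
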